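# Stability of cyber-physical systems of the Euler–Maruyama method: sharp stepsize bounds and the role of the growth constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang related the mean-square exponential stability of a stochastic differential equation (SDE) to that of its Euler–Maruyama method through a quadratic Lyapunov function, and suggested that the stepsize restriction should be freed from the growth constant. We show that this is possible for linear SDEs and impossible for general globally Lipschitz SDEs. For a linear SDE in $\mathbb R^n$ with constant coefficients, mean-square decay rate $\lambda>0$, drift norm at most $a$ and diffusion norm at most $b$, the method is stable whenever $h\le \lambda/(5000a^2\nu^2)$, where $\nu=\min\{n,\log(8+b^2/a)\}$. For $n\ge2$ and $\lambda\le a$, this is optimal up to an absolute factor. For globally Lipschitz SDEs with one-sided Lipschitz constant $\mu>0$, stability with growth constant $K$ and rate $\lambda$ passes in both directions when $h\le cK^{-\mu/\lambda}$, with $c$ independent of $K$. In neither direction can the exponent be multiplied by a fixed factor smaller than one. In particular, there is an unstable globally Lipschitz SDE whose Euler–Maruyama method is mean-square exponentially stable for all small stepsizes.

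## 1. Introduction

The long-time behaviour of an SDE is usually studied by simulation, so one needs to know when an equation and its discretization have the same stability. Huang [8] regards the two as the physical and the cyber part of one cyber-physical system (CPS). He considers two questions that go back to [5, 7].

- **(Q1)** Which stepsizes $h$ carry the stability of the SDE over to the method?
- **(Q2)** Can stability of the SDE be inferred from stability of the method at small stepsizes?

Higham, Mao and Stuart [7] proved a mean-square equivalence for globally Lipschitz SDEs. Mao [10] treated small moments, and Song, Geng and Liu [13] treated moments of order $p\ge2$ and piecewise continuous arguments. These proofs start from a bound such as $\mathbb E|x(t)|^2\le Ke^{-\lambda t}|x(0)|^2$ and compare the two systems over a time of order $\lambda^{-1}\log K$. The admissible stepsize therefore tends to zero as the growth constant $K$ increases.

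Huang [8, §1] proposed relaxing this dependence. He answered both questions when a quadratic Lyapunov function is available [8, Theorems 4 and 5]. For the linear SDE with drift matrix $F$ and diffusion matrices $G_j$, his Theorem 6 shows that stability of the SDE, of the method and of the CPS are equivalent to the existence of $P>0$ and $\bar h>0$ with

$$F^TP+PF+\sum_jG_j^TPG_j+\bar hF^TPF<0. \tag{1}$$

Like the spectral radius criterion of Buckwar and Sickenberger [2], inequality (1) is an exact test for a given system. It does not say how large $\bar h$ can be, and the direct estimate of its last term brings back the condition number of $P$. Explicit bounds are known for scalar equations [5], for non-normal test systems [1], and under hypotheses that make the scheme contractive in the given norm [9]. Non-normal systems can have very large growth constants and be very sensitive to noise [4, 6].

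Our main result, Theorems 4 and 5, determines the worst-case value of $\bar h$ in (1). Let $\lambda$ be the mean-square decay rate, $\|F\|\le a$ and $\|\sum_jG_j^TG_j\|\le b^2$. For $n\ge2$ and $0<\lambda\le a$, this value lies between $1/5000$ and $1500$ times

$$\frac{\lambda}{a^2\,\min\{n,\ \log(8+b^2/a)\}^2}.$$

Neither $K$ nor $P$ appears, and the bound stays positive as $n\to\infty$. To our knowledge, no earlier stepsize bound for general linear SDEs is uniform in both the growth constant and the dimension. The proof interpolates between the Euclidean norm and the Lyapunov norm by an analytic family of matrices, in the manner of Stein [14], and then uses a cancellation satisfied by the Perron eigenvectors.

For nonlinear SDEs the answer is different. Theorem 2 tightens the argument of [7] to the condition $h\le cK^{-\mu/\lambda}$, and needs no Lyapunov function. Theorem 3 shows that no fixed fraction of this exponent suffices, for either question. In particular, the answer to (Q2) is negative if nothing is assumed about the growth constants.

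Section 2 introduces the systems, and Section 3 proves the Lyapunov estimate. Sections 4 and 5 treat nonlinear and linear SDEs. The examples proving optimality are in the appendices.

## 2. The cyber-physical system and its Lyapunov operator

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\zeta\|_2=(\mathbb E|\zeta|^2)^{1/2}$ for random vectors. Let $B$ be an $m$-dimensional Brownian motion and $t_k=kh$. Consider the SDE in $\mathbb R^n$

$$dx=f(x)\,dt+g(x)\,dB \tag{2}$$

and its Euler–Maruyama method

$$X_{k+1}=X_k+hf(X_k)+\sqrt h\,g(X_k)\xi_{k+1},\qquad X_0=x(0), \tag{3}$$

where $\sqrt h\,\xi_{k+1}=B(t_{k+1})-B(t_k)$. Put $X(t)=X_k$ on $[t_k,t_{k+1})$.

**Assumption 1.** We have $f(0)=0$ and $g(0)=0$. The maps $f$ and $g$ are Lipschitz with constants $a>0$ and $b\ge0$, and $\mu>0$ satisfies

$$2\langle x-y,f(x)-f(y)\rangle+|g(x)-g(y)|^2\le\mu|x-y|^2\quad\text{for all }x,y.$$

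One may always take $\mu=2a+b^2$.

**Definition 1.** The SDE is *$(K,\lambda)$-stable* if $\mathbb E|x(t)|^2\le Ke^{-\lambda t}|x(0)|^2$ for all $t\ge0$ and all $x(0)$. The method is $(K,\lambda)$-stable if $X_k$ satisfies this bound at the times $t_k$. Throughout, *stable* means $(K,\lambda)$-stable for some $K\ge1$ and $\lambda>0$.

The CPS of [8] is the process $(x,x-X)$. Its squared norm is comparable to $|x|^2+|X|^2$. Hence it is stable exactly when both (2) and (3) are, however their noises are coupled.

For the linear SDE

$$dx=Fx\,dt+\sum_{j=1}^mG_jx\,dB_j, \tag{4}$$

let $G$ be the matrix obtained by stacking the $G_j$, so that $G^TG=\sum_jG_j^TG_j$. On real symmetric matrices define

$$\mathcal L_h(P)=F^TP+PF+\sum_jG_j^TPG_j+hF^TPF,\qquad h\ge0.$$

Let $\alpha(h)$ be the largest real part of an eigenvalue of $\mathcal L_h$. We use two standard facts from Perron–Frobenius theory on the positive semidefinite cone [3, 12]. Let $\mathcal L(P)=F^TP+PF+\Pi(P)$, where the linear map $\Pi$ preserves this cone, and let $\alpha$ be the largest real part of an eigenvalue of $\mathcal L$.

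- **(PF1)** The number $\alpha$ is an eigenvalue, and $\alpha=\inf\{s:\mathcal L(P)\le sP\text{ for some }P>0\}$.
- **(PF2)** If $\Pi(P)>0$ for every nonzero $P\ge0$, then $\alpha$ is algebraically simple. Both $\mathcal L$ and its adjoint for the trace inner product then have positive definite eigenvectors for $\alpha$.

We have $\mathbb E|x(t)|^2=x(0)^Te^{t\mathcal L_0}(I)x(0)$. So (4) is stable if and only if its *decay rate* $\lambda=-\alpha(0)$ is positive. Similarly,

$$\mathbb E[X_{k+1}^TPX_{k+1}\mid X_k]=X_k^T\big(P+h\mathcal L_h(P)\big)X_k.$$

The map $\mathrm{Id}+h\mathcal L_h$ preserves the cone, so its spectral radius is an eigenvalue and equals $1+h\alpha(h)$. Thus the method is stable if and only if $\alpha(h)<0$, that is, if and only if (1) has a solution $P>0$ with $\bar h=h$. By (PF1), $\alpha(h)$ is nondecreasing and $\alpha(0)\ge-2\|F\|$.

## 3. Lyapunov theory: an estimate for the Perron eigenvectors

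The following estimate will bound the derivative of $\alpha(h)$.

**Theorem 1.** *Let $a>0$, $\ell\ge2$, $\|F\|\le a$ and $\|G\|^2\le ae^\ell$. Suppose that $\alpha\le0$, $P>0$ and $R\ge0$ satisfy*

$$\mathcal L_0(P)=\alpha P,\qquad \mathcal L_0^*(R)=\alpha R,\qquad \operatorname{tr}(PR)=1.$$

*Then $\operatorname{tr}(F^TPFR)\le 68^2a^2\min\{n,\ell\}^2$.*

The proof uses three lemmas. Put $\kappa=e/(2\sqrt\pi)<0.77$. Unmarked integrals in this section are over $\mathbb R$.

**Lemma 1.** *Let $\chi,\eta$ be entire functions that are bounded on the strip $0\le\operatorname{Re}z\le1$. Let $M_\chi,M_\eta$ bound their moduli on $\operatorname{Re}z=1$, and put $\Theta(y)=\chi(iy)+\overline{\eta(iy)}$. For $0\le x<1$,*

$$|\chi(x)|\le\kappa\Big(\frac{M_\chi}{1-x}+\frac{M_\eta}{1+x}\Big)+\frac1{2\pi}\int\frac{|\Theta(y)|e^{-y^2}}{|x-iy|}\,dy.$$

*Proof.* Let $x>0$. Apply Cauchy's formula with kernel $e^{z^2}/(z-x)$ to $\chi$ on $0\le\operatorname{Re}z\le1$, and to $\overline{\eta(-\bar z)}$ on $-1\le\operatorname{Re}z\le0$. Combining the two identities gives

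$$2\pi e^{x^2}\chi(x)=\int\Big[\frac{\chi(1+iy)e^{(1+iy)^2}}{1+iy-x}+\frac{\overline{\eta(1+iy)}\,e^{(-1+iy)^2}}{-1+iy-x}-\frac{\Theta(y)e^{-y^2}}{iy-x}\Big]dy.$$

Take absolute values. The case $x=0$ follows by letting $x\downarrow0$. ∎

The next two lemmas share the following setting. Let $H$ be real symmetric, and let $\hat F,\hat G_j$ be real $n\times n$ matrices. Put $\hat F(z)=e^{-zH}\hat Fe^{zH}$ and $\hat G_j(z)=e^{-zH}\hat G_je^{zH}$, and let $\hat G(z)$ be the stacked matrix. Assume that

$$\hat F+\hat F^T+\hat G^T\hat G=\alpha I,\quad\alpha\le0,\qquad\|\hat F(1)\|\le a,\qquad\|\hat G(1)\|\le b. \tag{5}$$

These matrices act by left multiplication on the space of complex $n\times n$ matrices, with inner product $\langle u,v\rangle=\operatorname{tr}(uv^*)$. This leaves their operator norms unchanged.

Since $e^{iyH}$ is unitary, the norms of $\hat F(z)$ and $\hat G(z)$ depend only on $\operatorname{Re}z$, and

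$$Q(y):=-\hat F(iy)-\hat F(iy)^*=\hat G(iy)^*\hat G(iy)-\alpha I\ge0. \tag{6}$$

Testing (5) on an eigenvector of $\hat F$ gives $\alpha\ge-2a$. Moving the integral of $e^{z^2}\langle\hat F(z)v,v\rangle$ from $\operatorname{Re}z=0$ to $\operatorname{Re}z=1$ gives, for $|v|=1$,

$$\int|\hat G(iy)v|^2e^{-y^2}dy\le\int\langle Q(y)v,v\rangle e^{-y^2}dy\le4\pi\kappa a. \tag{7}$$

**Lemma 2.** *Assume (5), $\ell\ge2$ and $b^2\le ae^\ell$. Then $\|\hat F(1/\ell)\|\le3a\ell$ and $\|\hat G(1/\ell)\|^2\le19a\ell$.*

*Proof.* For unit $u,v$, take $\chi(z)=\langle\hat F(z)u,v\rangle$ and $\eta(z)=\langle\hat F(z)v,u\rangle$. Then $\Theta=-\langle Qu,v\rangle$, so $2|\Theta|\le\langle Qu,u\rangle+\langle Qv,v\rangle$. Lemma 1 and (7) give

$$\|\hat F(x)\|\le2\kappa a\Big(\frac1{1-x^2}+\frac1x\Big)\le\frac{3a}{x},\qquad0<x\le\tfrac12.$$

The function $2\operatorname{Re}\langle\hat F(z)u,u\rangle+|e^{-\ell z/2}\hat G(z)u|^2$ is bounded and subharmonic on the strip. It is at most $0$ on $\operatorname{Re}z=0$ and at most $3a$ on $\operatorname{Re}z=1$. Hence it is at most $3a/\ell$ at $z=1/\ell$. Therefore $\|\hat G(1/\ell)\|^2\le e(3a/\ell+6a\ell)\le19a\ell$. ∎

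**Lemma 3.** *Assume (5). Let $u$ be a real matrix with $|u|=1$, and suppose that $\rho=uu^T$ satisfies*

$$\hat F\rho+\rho\hat F^T+\sum_j\hat G_j\rho\hat G_j^T=\alpha\rho. \tag{8}$$

*Then $|\hat Fu|\le10a+2b^2$.*

*Proof.* **Step 1: a cancellation.** Put $q(z)=2\operatorname{Re}\langle\hat F(z)u,u\rangle+|\hat G(z)u|^2$. We have $\hat F'(0)=\hat FH-H\hat F$, and likewise for $\hat G_j$. By (5), $\hat F+\hat G^T\hat G=\alpha I-\hat F^T$. So the derivative of $q$ along the real axis satisfies

$$\begin{aligned}\tfrac12q'(0)&=\langle(\hat F+\hat G^T\hat G)Hu,u\rangle-\langle H\hat Fu,u\rangle-\sum_j\langle H\hat G_ju,\hat G_ju\rangle\\&=\operatorname{tr}\Big[H\Big(\alpha\rho-\rho\hat F^T-\hat F\rho-\sum_j\hat G_j\rho\hat G_j^T\Big)\Big]=0.\end{aligned}$$

**Step 2: an energy bound.** Put $d(y)=\hat G(iy)u-\hat Gu$ and

$$U(z)=q(z)-\alpha-|\hat G(z)u-\hat Gu|^2.$$

The terms $|\hat G(z)u|^2$ cancel, so $U$ is harmonic and bounded on the strip. We have $U(iy)=-|d(y)|^2$ and $U(1+iy)\le4a+b^2$. By Step 1, $U(x)=o(x)$ as $x\downarrow0$. The Poisson formula for the strip gives

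$$\int\frac{\sin\pi x}{2(\cosh\pi y-\cos\pi x)}|d(y)|^2dy\le(4a+b^2)x-U(x).$$

Divide by $x$, let $x\downarrow0$ and apply Fatou's lemma. The inequality $\sinh t\le te^{t^2/6}$ for $t\ge0$ implies $\cosh\pi y-1\le\frac12\pi^2y^2e^{y^2}$. Therefore

$$\int\frac{|d(y)|^2}{y^2}e^{-y^2}dy\le\pi(4a+b^2). \tag{9}$$

**Step 3: the bound on $\phi=|\hat Fu|$.** For unit $v$, take

$$\chi(z)=\langle\hat F(z)u,v\rangle,\qquad\eta(z)=\langle(\hat F(z)-\alpha I)v,u\rangle+\langle\hat G(z)v,\hat Gu\rangle.$$

By (6), $\Theta(y)=-\langle d(y),\hat G(iy)v\rangle$. By (5), $|\hat Gu|^2\le2\phi$. So we may take $M_\chi=a$ and $M_\eta=3a+b\sqrt{2\phi}$.

Apply Lemma 1 at $x=0$, and estimate its integral by the Cauchy–Schwarz inequality, (7) and (9). Taking the supremum over $v$ gives

$$\phi\le\kappa\big(4a+b\sqrt{2\phi}\big)+\sqrt{\kappa a(4a+b^2)}.$$

Now $\kappa b\sqrt{2\phi}\le\phi/2+\kappa^2b^2$ and $\sqrt{a(4a+b^2)}\le2a+b^2/4$. Hence

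$$\phi\le(8\kappa+4\sqrt\kappa)a+(2\kappa^2+\tfrac12\sqrt\kappa)b^2\le10a+2b^2.\qquad∎$$

*Proof of Theorem 1.* Take

$$\hat F=P^{1/2}FP^{-1/2},\quad\hat G_j=P^{1/2}G_jP^{-1/2},\quad H=\tfrac12\log P,\quad u=P^{1/2}R^{1/2}.$$

Then $\hat F(1)=F$ and $\hat G(1)=G$. The two eigenvalue equations become (5) and (8). Also $|u|=1$ and $|\hat Fu|^2=\operatorname{tr}(F^TPFR)$.

By Lemma 2, condition (5) still holds when $H,a,b^2$ are replaced by $H/\ell,\ 3a\ell,\ 19a\ell$. Lemma 3 then gives $|\hat Fu|\le68a\ell$.

For the bound in terms of $n$, note that $\hat F+\hat F^T\le0$. Thus $|\hat F+\hat F^T|\le-2\operatorname{tr}F\le2na$. In a Schur form of $\hat F$, the strictly triangular part therefore has Frobenius norm at most $\sqrt2\,na$. The diagonal part has operator norm at most $a$. Hence $|\hat Fu|\le\|\hat F\|\le3na$. ∎

## 4. Exponential stability of the cyber-physical systems

We first treat general SDEs, where the growth constant has to appear. The next proof uses the restart argument of [7]. We keep the exact rate $\mu$ in the error estimate, and measure the error against the largest norm in a moving window.

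**Theorem 2.** *Let Assumption 1 hold and let $\lambda>0$. Put*

$$C_1=\Big(1+\frac{2a+3b^2}{\mu}\Big)\sqrt{a^2+b^2},\qquad c=\min\big\{1,\ (64\,C_1^2e^\mu16^{\mu/\lambda})^{-1}\big\}.$$

*Let $K\ge1$ and $0<h\le cK^{-\mu/\lambda}$. If either the SDE (2) or the method (3) with stepsize $h$ is $(K,\lambda)$-stable, then both are stable, and so is the CPS.*

*Proof.* Let $N$ be the least integer with $Ke^{-\lambda Nh}\le1/16$. Start (2) and (3) from the same square-integrable value, and put $S=\max_{k<N}\|X_k\|_2$. Define

$$\bar X(t)=X_0+\int_0^tf(X(s))\,ds+\int_0^tg(X(s))\,dB(s).$$

On $[0,t_N]$ we have $\|\bar X-X\|_2\le\zeta:=\sqrt{h(a^2+b^2)}\,S$. By Itô's formula, $w=\|\bar X-x\|_2$ satisfies

$$(w^2)'\le\mu w^2+2(a+b^2)w\zeta+b^2\zeta^2.$$

We may assume $\zeta>0$. Then $y=(w^2+\zeta^2)^{1/2}$ satisfies $2y'\le\mu y+(2a+3b^2)\zeta$ and $y(0)=\zeta$. Since $e^{\mu t_N}\le e^\mu(16K)^{\mu/\lambda}$, we obtain

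$$\max_{k\le N}\|X_k-x(t_k)\|_2\le C_1\sqrt h\,e^{\mu t_N/2}S\le S/8. \tag{10}$$

If the SDE is $(K,\lambda)$-stable, put $r_k=\|X_k\|_2$. Then (10) gives $r_N\le r_0/4+S/8$.

If the method is $(K,\lambda)$-stable, put $r_k=\|x(t_k)\|_2$. Then (10) gives $S\le\frac87\max_{k<N}r_k$, and hence $r_N\le r_0/4+\frac17\max_{k<N}r_k$.

In both cases the comparison can be restarted at any $t_k$, by the Markov property. Thus

$$r_{k+N}\le\tfrac12\max_{k\le j<k+N}r_j,\qquad\text{so}\qquad r_k\le2^{-\lfloor k/N\rfloor}\max_{j<N}r_j.$$

By linear growth, the last maximum is at most a constant times $|x(0)|$. Finally, $\mathbb E|x(t)|^2\le e^{\mu h}\mathbb E|x(t_k)|^2$ on $[t_k,t_{k+1}]$. ∎

**Theorem 3.** *For every $\vartheta\in(0,1)$ there are positive constants $a,b,\mu,\lambda,h_0$ and numbers $K_h\ge1$ such that*

$$hK_h^{\vartheta\mu/\lambda}\to0\quad\text{as }h\to0,$$

*with the following properties. The SDEs below have $n=4$ and $m=1$, and satisfy Assumption 1 with these $a,b,\mu$.*

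1. *For each $h\le h_0$ there is a $(K_h,\lambda)$-stable SDE whose method with stepsize $h$ has a solution with unbounded second moment.*
2. *There is one SDE that has a solution growing exponentially almost surely, while its method is $(K_h,\lambda)$-stable for every $h\le h_0$.*

The proof is in Appendix B.

**Remark 1.** Theorem 2 therefore fails in both directions if $\mu/\lambda$ is replaced by $\vartheta\mu/\lambda$, whatever positive constant $c(a,b,\mu,\lambda)$ is used. Part 2 also shows that the quadratic Lyapunov function in [8, Theorem 5] cannot be replaced by stability of the method, even at all small stepsizes and with a common rate. There is no conflict with [7, 10, 13], whose conditions involve the growth constant.

## 5. Application to linear systems

For linear SDEs the growth constant can be removed completely. Given $a>0$ and $b\ge0$, put

$$\ell=\log(8+b^2/a),\qquad\nu=\min\{n,\ell\}.$$

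**Theorem 4.** *Let $\|F\|\le a$ and $\|G\|\le b$, and suppose that (4) is stable with decay rate $\lambda$. Put*

$$\bar h=\frac{\lambda}{5000\,a^2\nu^2}.$$

*Then the CPS Lyapunov inequality (1) has a solution $P>0$ for this $\bar h$. The method and the CPS are stable for every $h\in(0,\bar h]$. More precisely,*

$$-\lambda\le\alpha(h)\le-\lambda+4624\,a^2\nu^2h<0,\qquad0\le h\le\bar h. \tag{11}$$

*Proof.* By Section 2, it suffices to prove the upper bound in (11). Put $\Gamma=4624a^2\nu^2$. For $0<\varepsilon\le a/n$, define

$$\mathcal L_{h,\varepsilon}(P)=\mathcal L_h(P)+\varepsilon\operatorname{tr}(P)I,$$

and let $\alpha_\varepsilon(h)$ be the largest real part of its eigenvalues.

This is the operator $\mathcal L_0$ of another linear SDE. Its drift matrix is $F$. Its diffusion matrices are the $G_j$, the matrix $\sqrt hF$, and the $n^2$ matrices $\sqrt\varepsilon\,e_ie_j^T$. Since $\lambda\le2a$, we have $\bar h\le1/a$. So for $h\le\bar h$ the stacked diffusion matrix has squared norm at most

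$$b^2+ha^2+n\varepsilon\le b^2+2a\le ae^\ell.$$

By (PF2), $\alpha_\varepsilon(h)$ is a simple eigenvalue, and so is continuously differentiable in $h$. Let $P,R>0$ be the corresponding eigenvectors of $\mathcal L_{h,\varepsilon}$ and its adjoint, normalized by $\operatorname{tr}(PR)=1$. The perturbation formula for a simple eigenvalue and Theorem 1 give

$$\alpha_\varepsilon'(h)=\operatorname{tr}(F^TPFR)\le\Gamma\qquad\text{whenever }h\le\bar h\text{ and }\alpha_\varepsilon(h)\le0.$$

For small $\varepsilon$, continuity of eigenvalues gives $\alpha_\varepsilon(0)+\Gamma\bar h<0$. Hence $\alpha_\varepsilon$ cannot have a first zero in $[0,\bar h]$, and $\alpha_\varepsilon(h)\le\alpha_\varepsilon(0)+\Gamma h$ throughout this interval. Let $\varepsilon\to0$. ∎

Conversely, stability of the method at any one stepsize implies stability of (4), because $\alpha(0)\le\alpha(h)$. This direction is already in [8]. Theorem 4 thus turns the equivalence in [8, Theorem 6] into one with an explicit stepsize. That stepsize has the right order in each parameter.

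**Theorem 5.** *Let $n\ge2$, $b\ge0$ and $0<\lambda\le a$. There is a linear SDE (4) in $\mathbb R^n$ with $m=1$, $\|F\|\le a$, $\|G\|\le b$ and decay rate $\lambda$, whose method is not stable for any*

$$h\ge\frac{1500\,\lambda}{a^2\nu^2}.$$

The proof is in Appendix A.

**Remark 2.** Consider the stochastic theta method for (4), with $\theta\in[0,1]$. Put $V(x)=|P^{1/2}(I-\theta hF)x|^2$. The matrix $I-\theta hF$ is invertible because $F$ is Hurwitz. The expected one-step increment of $V$ is

$$h\,x^T\big(\mathcal L_0(P)+(1-2\theta)hF^TPF\big)x.$$

Under the hypotheses of Theorem 4, this method is therefore stable whenever $(1-2\theta)h\le\bar h$.

## 6. On systems numerics

In mean square, the role of the growth constant depends on linearity. For linear SDEs with constant coefficients, a safe stepsize is determined by the decay rate and the two coefficient norms. For general globally Lipschitz SDEs, a power of the growth constant is needed in both (Q1) and (Q2).

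We have not optimized the numerical constants. The examples in Theorem 3 have $\lambda/\mu$ small, and we have not determined the best exponent for each fixed choice of $a,b,\mu,\lambda$. We also leave open the analogue of Theorem 4 for moments of order $p\ne2$.

## Appendix A. Proof of Theorem 5

It suffices to give an example of dimension at most $n$. One can then take its direct sum with copies of $dx=-\frac\lambda2x\,dt$. Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$.

If $\nu\le20$, take $G=0$ and $F=-\frac\lambda2I+(a^2-\lambda^2/4)^{1/2}J$. Then $\alpha(h)=-\lambda+ha^2$, which proves the claim.

Suppose now that $\nu>20$, and put $N=\lfloor\nu/2\rfloor\ge10$. We use a shift matrix with rank-one noise, a structure related to the non-normal examples in [4, 6].

**Step 1: a concentrated function.** The Laguerre functions $\varphi_k(t)=\sqrt2e^{-t}L_k(2t)$ are orthonormal on $(0,\infty)$ and satisfy

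$$2t\varphi_k=(2k+1)\varphi_k-(k+1)\varphi_{k+1}-k\varphi_{k-1}.$$

Let $c_k$, $0\le k\le N$, be proportional to $N-k$, with $\sum c_k^2=1$. Put $v=\sum_{k<N}c_k\varphi_k$. Then

$$\int_0^\infty v^2dt=1,\qquad\int_0^\infty tv^2dt=\frac12\sum_{k<N}(k+1)(c_k-c_{k+1})^2=\frac{3}{2(2N+1)}.$$

Since $L_k(s)=\sum_j\binom kj(-s)^j/j!$, we can write

$$v(t)=e^{-t}\sum_{j<N}\gamma_j\frac{(2t)^j}{j!},\qquad\gamma_{N-1}\ne0,\qquad|\gamma|\le\sqrt2\sum_{k<N}|c_k|2^k\le2^N.$$

**Step 2: the SDE.** Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$. Define $Se_j=e_{j+1}$ for $j<N-1$, and $Se_{N-1}=0$. Put

$$\omega=a/6,\qquad p=\sqrt\omega\,\gamma,\qquad F=\omega(2S-I)-\tfrac\lambda2I,\qquad G=e_0p^T.$$

Then $\|F\|\le a$ and $\|G\|^2\le a4^N\le a2^\ell\le a(e^\ell-8)=b^2$. The function

$$w(t)=p^Te^{tF}e_0=\sqrt\omega\,e^{-\lambda t/2}v(\omega t)$$

satisfies

$$\int_0^\infty e^{\lambda t}w^2dt=1,\qquad\tau:=\int_0^\infty te^{\lambda t}w^2dt=\frac9{a(2N+1)},\qquad\lambda\tau\le\frac12.$$

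Let $P_0=\int_0^\infty e^{\lambda t}e^{tF^T}pp^Te^{tF}dt$. Its kernel is $S$-invariant and orthogonal to $p$. Every nonzero $S$-invariant subspace contains $e_{N-1}$, and $p^Te_{N-1}\ne0$. Hence $P_0>0$. Since $e_0^TP_0e_0=1$, we have $\mathcal L_0(P_0)=-\lambda P_0$. By (PF1), the decay rate is exactly $\lambda$.

**Step 3: the method.** Suppose that $\mathcal L_h(P)<0$ for some $P>0$, normalized by $e_0^TPe_0=1$. Put $\mathcal A(Y)=F^TY+YF+hF^TYF$. Then $-\mathcal A(P)>pp^T$, and

$$e^{t\mathcal A}(Y)=\sum_{j\ge0}\frac{(ht)^j}{j!}(F^je^{tF})^TY(F^je^{tF}).$$

This semigroup preserves positivity, so $P\ge\int_0^\infty e^{t\mathcal A}(-\mathcal A(P))\,dt$. Evaluate at $e_0$ and keep the terms $j=0,1$ to get

$$1>\int_0^\infty w^2dt+h\int_0^\infty t\,w'^2dt. \tag{12}$$

From $e^{-\lambda t}\ge1-\lambda t$ we have $\int w^2\ge1-\lambda\tau\ge\frac12$. Also, $\int w^2=-2\int tww'$ gives

$$\tfrac14\le\Big(\int w^2\Big)^2\le4\tau\int tw'^2.$$

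So (12) forces $h/(16\tau)<\lambda\tau$. Since $2N+1\ge\nu-1$ and $\nu>20$,

$$h<16\lambda\tau^2=\frac{1296\lambda}{a^2(2N+1)^2}\le\frac{1500\lambda}{a^2\nu^2}.\qquad∎$$

## Appendix B. Proof of Theorem 3

The examples contain a ratio that converges to one in the SDE but fluctuates by order $\sqrt h$ in the method. A further coordinate amplifies this difference, which then decides whether the solution grows or decays.

**Step 1: the equations.** Choose $\varepsilon\in(0,\frac12]$ with $\vartheta(1+\varepsilon)(1+2\varepsilon)^2<1$, and put $L=1/\varepsilon$. Write $x=(s,z,w)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and define

$$D=\log(|z|/|s|),\qquad W=w/|s|,$$

$$\sigma(D)=\max\{-1,\min\{LD,1\}\},\qquad\psi(W)=\max\{-LW,\min\{W,2-W\}\}.$$

Fix a Lipschitz function $r(D,W)$ with values in $[-\frac12,\varepsilon]$. We require $r=\varepsilon$ when $|D|,|W|\le\frac12$, and $r=-\frac12$ outside the box $\mathcal B=\{|D|<1,\ |W|<1\}$. Consider

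$$\begin{aligned}ds&=\lambda rs\,dt,\\dz&=\big(\lambda r-\tfrac12-\sigma(D)\big)z\,dt+Jz\,dB,\\dw&=\big(\lambda rw+|s|\psi(W)+|s|u(D)\big)dt.\end{aligned} \tag{13}$$

For part 1 take $u(D)=\delta-\min\{|D|,2\delta\}$, where $0<\delta\le\frac12$. For part 2 take $u(D)=\min\{|D|,1\}$.

The coefficients extend to globally Lipschitz functions on $\mathbb R^4$, uniformly in $\delta$. Indeed,

$$|s|\psi(W)=\max\{-Lw,\min\{w,2|s|-w\}\}.$$

The functions $\sigma$ and $u$ vary only where $|z|$ is comparable to $|s|$. The function $r$ varies only where both are comparable to $|x|$.

For $\lambda=0$ the system is triangular. At fixed $s$, the Jacobian of the drift of $z$ is symmetric and at most $\frac12I$. At fixed $(s,z)$, the drift of $w$ has slope at most $1$. Thus each diagonal block satisfies the one-sided condition with constant $2$.

In the coordinates $(s,\eta z,\eta^2w)$ the cross terms are $O(\eta)$. Fix $\eta$ so that the one-sided constant is at most $2+\varepsilon$. Then fix $\lambda\in(0,\frac1{50}]$ so small that the term $\lambda rx$ adds at most $\varepsilon$. In these coordinates Assumption 1 holds with $\mu=2+2\varepsilon$.

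This change of coordinates commutes with the method and changes growth constants by a fixed factor. So we continue to work with $(s,z,w)$. We shall obtain

$$K_h=Ch^{-\lambda(1+2\varepsilon)^2/2},$$

which satisfies $hK_h^{\vartheta\mu/\lambda}\to0$ by the choice of $\varepsilon$. Constants $C$ do not depend on $h$ or on the initial state.

By symmetry and continuity in the initial state, we may assume $s(0)>0$ and $z(0)\ne0$. Itô's formula gives

$$\dot D=-\sigma(D),\qquad\dot W=\psi(W)+u(D),\qquad|x|^2=s^2(1+e^{2D}+W^2). \tag{14}$$

For the method, take $h$ small and put $h_k=h/(1+h\lambda r_k)$. Then $h_k=h+O(h^2)$ and $h_k\in[h/2,2h]$. Direct calculation gives

$$\begin{aligned}s_{k+1}&=(1+h\lambda r_k)s_k,\\W_{k+1}&=W_k+h_k\big(\psi(W_k)+u(D_k)\big),\\e^{2D_{k+1}}&=e^{2D_k}\Big[\big(1-h_k(\tfrac12+\sigma(D_k))\big)^2+h_k^2\xi_{k+1}^2/h\Big].\end{aligned} \tag{15}$$

In particular, uniformly in the state,

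$$D_{k+1}=D_k-h\sigma(D_k)+\tfrac h2(\xi_{k+1}^2-1)+O\big(h^2(1+\xi_{k+1}^4)\big). \tag{16}$$

For both the SDE and the method, if the total time spent in $\mathcal B$ is at most $T$, then

$$(s(t)/s(0))^2\le\exp\big(-\lambda t+(1+2\varepsilon)\lambda T\big). \tag{17}$$

For the method this is read at grid times, with each step counting as time $h$.

**Step 2: an occupation estimate.** Put $\delta=\gamma\sqrt h$, where $\gamma\in(0,\frac12]$ will be fixed later. For $Mh\le6$ let

$$O_M=h\,\#\{k<M:|D_k|<2\delta\}.$$

We claim that there is $C_2$, independent of $\gamma$, such that

$$\mathbb EO_M\le C_2\gamma \tag{18}$$

for every initial state, once $h$ is small enough in terms of $\gamma$.

Let $\Phi(y)=\sqrt{y^2+\gamma^2}\,\chi(y)$, where $\chi$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Uniformly in $\gamma$, both $\Phi$ and $y\Phi'$ are bounded, and

$$\Phi''(y)\ge5^{-3/2}\gamma^{-1}\mathbf 1_{\{|y|<2\gamma\}}-C.$$

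With $Y_k=D_k/\sqrt h$, Taylor's formula and (16) give

$$\mathbb E[\Phi(Y_{k+1})-\Phi(Y_k)\mid X_k]=h\big[\tfrac14\Phi''(Y_k)-LY_k\Phi'(Y_k)\big]+O_\gamma(h^{3/2}).$$

Summing over $k<M$ proves (18). From here on, constants $C$ may depend on $\gamma$.

**Step 3: the SDE in part 1 is stable.** Once $|D|\le1$, it takes time at most $1+\varepsilon\log(2/\delta)$ to reach $|D|\le\delta/2$. From then on $u\ge\delta/2$. So $W$ crosses $[-1,1]$ at most once more, in time at most

$$\int_{-1}^1\frac{dW}{\psi(W)+\delta/2}\le(1+\varepsilon)\log(1/\delta)+C.$$

Thus (17) holds with $T=(1+2\varepsilon)\log(1/\delta)+C$. By (14), $e^{2D}\le\max\{1,e^{2D(0)}\}$ and $|W|\le\max\{3,|W(0)|\}$. Hence $|x(t)|^2\le K_he^{-\lambda t}|x(0)|^2$ almost surely.

**Step 4: the method in part 1 is unstable.** Let $M=\lceil1/h\rceil$, and start in

$$\mathcal G=\{|D|\le\tfrac14,\ -\delta/L\le W\le-\delta/(2L)\}.$$

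The martingale part of (16) has variance $O(h)$ over $M$ steps. By the inequalities of Doob and Gronwall, $D_k$ approximates the solution of $\dot D=-\sigma(D)$ uniformly on these steps, in probability and uniformly over $\mathcal G$. That solution stays in $[-\frac14,\frac14]$ and has modulus at most $1/(4e)$ for $t\ge1$. Together with (18), this shows that the event

$$\max_{k\le M}|D_k|\le\tfrac12,\qquad|D_M|\le\tfrac14,\qquad O_M\le\frac1{16L} \tag{19}$$

has probability at least $1-16LC_2\gamma-o(1)$ as $h\to0$.

Put $V_k=W_k+\delta/L$. While $W_k\le0$, (15) gives

$$V_{k+1}=(1-Lh_k)V_k+h_k(\delta+u(D_k)),\qquad0\le\delta+u(D_k)\le2\delta\mathbf 1_{\{|D_k|<2\delta\}}.$$

On the event (19), induction therefore yields

$$0\le V_k\le(1-Lh/2)^k\frac{\delta}{2L}+\frac{\delta}{4L},\qquad k\le M.$$

So $W_k$ stays in $[-\delta/L,0)$, and $r_k=\varepsilon$ throughout. Since $L\ge2$, we also have $V_M\le\delta/(2L)$. Thus the method returns to $\mathcal G$ at step $M$, with $s_M=(1+h\lambda\varepsilon)^Ms_0$.

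Fix $\gamma$ so that $(1-16LC_2\gamma)e^{2\lambda\varepsilon}>1$. For small $h$, the Markov property gives $\mathbb Es_{jM}^2\ge\varrho^js_0^2$ for all $j$, with some $\varrho>1$. This proves part 1.

**Step 5: part 2.** Here the SDE does not depend on $h$. By (14), a solution with $D(0)=W(0)=0$ satisfies $|x(t)|=e^{\lambda\varepsilon t}|x(0)|$.

For the method, fix $\gamma$ with $C_2\gamma\le1$, and put $\delta=\gamma\sqrt h$ as before. Since $u\ge0$, the sequence $W_k$ is nondecreasing until it enters $[1,\infty)$, which it never leaves. Also $|W_k|\le\max\{3,|W_0|\}$.

On $(-1,-\delta)$ we have $W_{k+1}\ge(1-Lh_k)W_k$. On $(\delta,1)$ we have $W_{k+1}\ge(1+h_k)W_k$. The total time in these two intervals is therefore at most $(1+\varepsilon)\log(1/\delta)+C$.

Let $\tau$ be the time that $W_k$ spends in $[-\delta,\delta]$, and put $M=\lceil5/h\rceil$. By (18), from any state, $O_M\le2$ with probability at least $\frac12$. On that event at least $3/h$ of the next $M$ steps have $u(D_k)\ge2\delta$. If $W_k$ stayed in $[-\delta,\delta]$ during those steps, it would increase by at least $3\delta$, which is impossible.

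Hence $\mathbb P(\tau>6j)\le2^{-j}$. Since $24\lambda<\log2$, it follows that $\mathbb Ee^{4\lambda\tau}\le C$. Apply (17) with $T=(1+\varepsilon)\log(1/\delta)+C+\tau$ to obtain

$$(\mathbb Es_k^4)^{1/2}\le Ch^{-\lambda(1+2\varepsilon)^2/2}e^{-\lambda t_k}s_0^2.$$

Finally, (15) gives

$$\mathbb E[e^{4D_{k+1}}\mid X_k]=e^{4D_k}\big(1-4h\sigma(D_k)+O(h^2)\big)\le(1-h)e^{4D_k}+Ch.$$

So $\mathbb Ee^{4D_k}\le e^{4D_0}+C$. Applying the Cauchy–Schwarz inequality to $|X_k|^2=s_k^2(1+e^{2D_k}+W_k^2)$ now gives

$$\mathbb E|X_k|^2\le K_he^{-\lambda t_k}|X_0|^2.\qquad∎$$

## References

1. E. Buckwar and C. Kelly, Non-normal drift structures and linear stability analysis of numerical methods for systems of stochastic differential equations, *Comput. Math. Appl.* 64 (2012), 2282–2293.
2. E. Buckwar and T. Sickenberger, A structural analysis of asymptotic mean-square stability for multi-dimensional linear stochastic differential systems, *Appl. Numer. Math.* 62 (2012), 842–859.
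3. T. Damm, *Rational Matrix Equations in Stochastic Control*, Springer, 2004. See also [11].
4. R. D'Ambrosio, N. Guglielmi and C. Scalone, Destabilising nonnormal stochastic differential equations, *Discrete Contin. Dyn. Syst. Ser. B* 28 (2023).
5. D. J. Higham, Mean-square and asymptotic stability of the stochastic theta method, *SIAM J. Numer. Anal.* 38 (2000), 753–769.
6. D. J. Higham and X. Mao, Nonnormality and stochastic differential equations, *BIT* 46 (2006), 525–532.
7. D. J. Higham, X. Mao and A. M. Stuart, Exponential mean-square stability of numerical solutions to stochastic differential equations, *LMS J. Comput. Math.* 6 (2003), 297–313.
8. L. Huang, Stability of cyber-physical systems of numerical methods for stochastic differential equations: integrating the cyber and the physical of stochastic systems, arXiv:1904.12439.
9. A. Lang, A. Petersson and A. Thalhammer, Mean-square stability analysis of approximations of stochastic differential equations in infinite dimensions, arXiv:1702.07700.
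10. X. Mao, Almost sure exponential stability in the numerical simulation of stochastic differential equations, *SIAM J. Numer. Anal.* 53 (2015), 370–389.
11. A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994, Chapter 1.
12. H. Schneider and M. Vidyasagar, Cross-positive matrices, *SIAM J. Numer. Anal.* 7 (1970), 508–519.
13. M. Song, Y. Geng and M. Liu, Stability equivalence among stochastic differential equations and stochastic differential equations with piecewise continuous arguments and corresponding Euler–Maruyama methods, arXiv:2001.05203.
14. E. M. Stein, Interpolation of linear operators, *Trans. Amer. Math. Soc.* 83 (1956), 482–492.
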